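# Exact Sensitivity Formulas for Robustness in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Royset bounded the local Lipschitz modulus and the subgradients of the min-value function of a nonconvex robust problem at radius zero. We sharpen these estimates at every nominal parameter, extend them to coupled uncertainty sets, and replace them by equalities under mild conditions. The marginal cost of robustness is the value of a transportation problem whose marginals are multipliers of the nominal problem, evaluated at the best nominal minimizer. For definable models with simple kinks, we obtain the exact set of subgradients and the exact modulus outside a closed null set of parameters. For arbitrary compact feasible sets and simple kinks, we obtain the regular subgradients everywhere and a first-order expansion almost everywhere. These results need no convexity, constraint qualification, or uniqueness of minimizers or multipliers.

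**Keywords:** sensitivity analysis, robustness, nonconvex optimization, min-value function, Lipschitz modulus.

## 1 Introduction

Before building a robust model, an analyst would like to know what the protection will cost, preferably from the nominal model already at hand. Royset [18, Theorem 2.1] gave such an estimate for nonconvex problems whose unsettled parameters enter the objective through a sum of maxima of smooth functions. His bound charges every active piece of every maximum in full, at the least favorable nominal minimizer. However, minimizers tend to sit at kinks, ties between them can persist, and a robust decision is free to move. The bound can therefore exceed the true modulus by an arbitrary factor on an open set of parameters. This leads to our question:

> Does the nominal problem determine the sensitivity of the robust problem exactly, and if so, by what formula?

In mathematical terms, we seek the subgradients and the local Lipschitz modulus at $(\bar u,0)$ of
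$$p(u,\delta)=\min_{x\in X}\max_{w\in B} f(u+\delta w,x),$$
expressed through minimizers and multipliers of the problems with $\delta=0$. We give two-sided estimates at every $\bar u$ and conditions under which they coincide. For a class of models that includes all three applications in [18], the answer at generic $\bar u$ is
$$\partial p(\bar u,0)=\{g\}\times[-\kappa,\kappa],\qquad \operatorname{lip}p(\bar u,0)=\sqrt{\|g\|_2^2+\kappa^2},$$
with explicit $g$ and $\kappa$. The sum over active pieces in [18] becomes a weighted average, and the maximum over minimizers becomes a minimum.

Multiplier bounds for min-value functions go back to Gauvin and Dubeau [9] and Rockafellar [16]. They become formulas for directional derivatives under convexity, rank or second-order conditions, or uniqueness of multipliers; see [6] and the recent treatments [1, 13]. Uniqueness fails for the robust problem at radius zero, where every $w\in B$ is a worst case. Lipschitz moduli for linear programs are studied in [10]. First-order effects of small uncertainty sets appear in [14] and, for Wasserstein balls, in [2] for differentiable losses and in [11] for nonsmooth convex two-stage problems.

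Our generic result uses an idea of Bolte, Pauwels, and Traoré [5] (see also [15]): in a definable problem, any multiplier gives the gradient of the min-value function almost everywhere. That fact identifies $g$. It does not identify $\kappa$, because the hyperplane $\delta=0$ is itself a null set. The new step is to relate the behavior of $p$ off this hyperplane to nominal problems with shifted parameters.

Section 2 states the results, Section 3 gives applications and examples showing the role of the assumptions, and Section 4 contains the proofs.

## 2 Sensitivity Analysis

Throughout, $X\subset\mathbb R^n$ is nonempty and compact, $f_0:\mathbb R^n\to\mathbb R$ is lower semicontinuous, and $f_{ik}:\mathbb R^{m_k}\times\mathbb R^n\to\mathbb R$ is continuously differentiable for $i=1,\dots,r_k$ and $k=1,\dots,s$. For $u=(u^1,\dots,u^s)\in\mathbb R^m$, the *nominal problem* is
$$\operatorname*{minimize}_{x\in X}\ f(u,x)=f_0(x)+\sum_{k=1}^s\max_{i=1,\dots,r_k}f_{ik}(u^k,x).\tag{2.1}$$
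Its minimum value is $V(u)$ and its set of minimizers is $M(u)$. The indices attaining the $k$th maximum form the set $I_k(u,x)$.

Let $B\subset\mathbb R^m$ be nonempty, compact, and convex, with $B=-B$ and support function $\sigma(a)=\max_{w\in B}\langle a,w\rangle$. The *min-value function* of the robust problem is
$$p(u,\delta)=\min_{x\in X}\max_{w\in B}f(u+\delta w,x).\tag{2.2}$$
For fixed $\bar u$, we write $q(\delta)=p(\bar u,\delta)$. The setting of [18] is the special case in which $f_0$ is locally Lipschitz continuous and $B$ is the product of the unit balls of norms $\|\cdot\|_{(k)}$.

Terminology follows [17]. The symbols $\hat\partial$ and $\partial$ denote regular and limiting subgradients, $\operatorname{lip}$ is the Euclidean local Lipschitz modulus, and $\iota_X$ is the indicator function of $X$. Gradients with respect to the parameter and the decision are $\nabla_1$ and $\nabla_2$. Upper limits as $u\to\bar u$ allow $u=\bar u$.

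Let $J=\prod_k\{1,\dots,r_k\}$ and $J(u,x)=\prod_kI_k(u,x)$. For $j=(j_1,\dots,j_s)\in J$, put
$$F_j(u,x)=\sum_kf_{j_kk}(u^k,x),\qquad a_j(u,x)=\nabla_1F_j(u,x).$$
Consider $y=(y^1,\dots,y^s)$, where $y^k$ is a probability vector in $\mathbb R^{r_k}$. Let $\Pi(y)$ be the set of probability vectors on $J$ with marginals $y^1,\dots,y^s$, and define
$$G(u,x,y)=\Big(\sum_iy^k_i\nabla_1f_{ik}(u^k,x)\Big)_{k=1}^s,\qquad T(u,x,y)=\max_{\pi\in\Pi(y)}\sum_{j\in J}\pi_j\,\sigma\big(a_j(u,x)\big).\tag{2.3}$$
Thus $T$ is the value of a transportation problem with $s$ marginals, and $G=\sum_j\pi_ja_j$ for every $\pi\in\Pi(y)$.

Let $\Delta(u,x)$ consist of those $y$ for which each $y^k$ is supported on $I_k(u,x)$. The *multipliers* at $x\in M(u)$ form the set
$$Y(u,x)=\Big\{y\in\Delta(u,x)\ \Big|\ -\sum_{k,i}y_i^k\nabla_2f_{ik}(u^k,x)\in\partial(f_0+\iota_X)(x)\Big\}.$$
They generate the nonempty compact sets
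$$Z(u,x)=\big\{\big(G(u,x,y),T(u,x,y)\big)\ \big|\ y\in Y(u,x)\big\},\qquad Z(u)=\bigcup_{x\in M(u)}Z(u,x).$$
Finally, set
$$D(u)=\sup_{x\in M(u)}\operatorname{diam}Z(u,x),\qquad \underline\kappa(u)=\min_{(g,t)\in Z(u)}t,\qquad \overline\kappa(u)=\inf_{x\in M(u)}\ \max_{(g,t)\in Z(u,x)}t .$$
None of these quantities requires solving a robust problem.

**2.1 Theorem** (sensitivity). *The function $p$ is locally Lipschitz continuous. Let $\bar u\in\mathbb R^m$ and*
$$\ell=\limsup_{u\to\bar u}\ \min_{z\in Z(u)}\|z\|_2 .$$

*(a) For each $(g,\gamma)\in\partial p(\bar u,0)$, there is $t\ge|\gamma|$ with $(g,t)\in Z(\bar u)$. Moreover,*
$$\ell\le\operatorname{lip}p(\bar u,0)\le\min\Big\{\ell+2D(\bar u),\ \max_{z\in Z(\bar u)}\|z\|_2\Big\}.\tag{2.4}$$

*(b) If $D(\bar u)=0$, then $\operatorname{lip}p(\bar u,0)=\ell$. In this case, for all $(v,\tau)\in\mathbb R^{m+1}$,*
$$\max_{(g,\gamma)\in\partial p(\bar u,0)}\big\{\langle g,v\rangle+\gamma\tau\big\}=\limsup_{u\to\bar u}\ \min_{(g,t)\in Z(u)}\big\{\langle g,v\rangle+t|\tau|\big\},\tag{2.5}$$
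*and*
$$p(u,\delta)=V(\bar u)+\min_{(g,t)\in Z(\bar u)}\big\{\langle g,u-\bar u\rangle+t|\delta|\big\}+o\big(\|u-\bar u\|_2+|\delta|\big).\tag{2.6}$$

*(c) If $D(\bar u)=0$, $Z(\bar u)\subset\{g\}\times\mathbb R$ for some $g$, and $M$ is continuous at $\bar u$, then, with $\kappa=\underline\kappa(\bar u)$,*
$$\partial p(\bar u,0)=\{g\}\times[-\kappa,\kappa],\qquad\operatorname{lip}p(\bar u,0)=\sqrt{\|g\|_2^2+\kappa^2}.\tag{2.7}$$

To compare with [18], let $B$ be a product of unit balls, and let $\alpha_{ik}(x)$ be the dual norm of $\nabla_1f_{ik}(\bar u^k,x)$. Then $T(\bar u,x,y)=\sum_{k,i}y_i^k\alpha_{ik}(x)$. By the triangle inequality, every $z\in Z(\bar u,x)$ satisfies
$$\|z\|_2\le\sum_k\max_{i\in I_k(\bar u,x)}\beta_{ik}(x),\qquad\text{where }\ \beta_{ik}(x)=\sqrt{\|\nabla_1f_{ik}(\bar u^k,x)\|_2^2+\alpha_{ik}(x)^2}.\tag{2.8}$$
The bound in [18] is $\max_{x\in M(\bar u)}\sum_k\sum_{i\in I_k(\bar u,x)}\beta_{ik}(x)$, so part (a) implies both assertions of that theorem. For product sets, the subgradient inclusion in (a) is implicit in the proof in [18], and (2.6) is of the classical type in [9]. The main additions are the estimates by $\ell$, the equalities (2.5) and (2.7), and the treatment of coupled sets through $T$.

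The condition $D(\bar u)=0$ holds if each nominal minimizer has one multiplier. The next theorem shows that it holds much more widely.

We say that the *kinks are simple* at $\bar u$ if, for every $x\in M(\bar u)$ and every $k$, the distinct vectors among $\nabla_1f_{ik}(\bar u^k,x)$, $i\in I_k(\bar u,x)$, are affinely independent. This is automatic when at most two pieces of each maximum are active. The condition restricts neither $X$, nor the gradients in $x$, nor the number of terms at a kink.

The model is *definable* if $X$, $f_0$, and all $f_{ik}$ are definable in one o-minimal structure on the real field [8]. This covers bounded mixed-integer models built from polynomials, exponentials, and logarithms.

**2.2 Theorem** (generic sensitivity). *Suppose that the model is definable.*

*(a) There is a closed null set $E\subset\mathbb R^m$, independent of $B$, such that at each $\bar u\notin E$ the function $V$ is differentiable, $Z(\bar u)\subset\{\nabla V(\bar u)\}\times\mathbb R$, and $M$ is continuous. If the kinks are simple at such $\bar u$, then $D(\bar u)=0$ and (2.7) holds with*
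$$g=\nabla V(\bar u),\qquad\kappa=\min_{x\in M(\bar u)}T(\bar u,x,y_x),$$
*where $y_x\in Y(\bar u,x)$ may be chosen arbitrarily.*

*(b) If $B$ is definable in the same structure, then (2.7) holds outside a closed null set with no condition on the kinks. Here $g=\nabla V(\bar u)$ and $\kappa=\operatorname{lip}q(0)\in[\underline\kappa(\bar u),\overline\kappa(\bar u)]$.*

In either case, (2.8) shows that the maximum over minimizers in [18] can be replaced by a minimum. Evaluating the bound at a single minimizer, which [18] proposes as an approximation, is therefore generically a rigorous upper bound.

The condition on the kinks can also be traded for generic constant terms. Replace $f_{ik}$ by $f_{ik}+c_{ik}$ and regard $c$ as a further parameter, with uncertainty set $B\times\{0\}$. The enlarged model always has simple kinks, and the hypotheses of Theorem 2.1(c) persist when $c$ is held fixed. Hence, for *every* definable model, (2.7) holds with $\kappa=\underline\kappa(\bar u)$ for all $(\bar u,c)$ outside a closed null set.

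For an arbitrary compact set $X$, multipliers may carry little information. The function $V$ can then select $y$ instead. For $g\in\hat\partial V(\bar u)$ and $x\in M(\bar u)$, let $\rho^-(x,g)$ and $\rho^+(x,g)$ be the minimum and the maximum of
$$\big\{T(\bar u,x,y)\ \big|\ y\in\Delta(\bar u,x),\ G(\bar u,x,y)=g\big\}.$$
The proof shows that this set is nonempty. Put $\rho^\pm(g)=\inf_{x\in M(\bar u)}\rho^\pm(x,g)$.

**2.3 Theorem** (sensitivity without definability).

*(a) For every $\bar u$,*
$$\big\{(g,\gamma)\,\big|\,g\in\hat\partial V(\bar u),\,|\gamma|\le\rho^-(g)\big\}\subset\hat\partial p(\bar u,0)\subset\big\{(g,\gamma)\,\big|\,g\in\hat\partial V(\bar u),\,|\gamma|\le\rho^+(g)\big\}.$$

*(b) For $\bar u$ outside a null set independent of $B$, the gradient $g=\nabla V(\bar u)$ exists and, up to terms $o(\|u-\bar u\|_2+|\delta|)$,*
$$\rho^-(g)|\delta|\le p(u,\delta)-V(\bar u)-\langle g,u-\bar u\rangle\le\rho^+(g)|\delta| .$$

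*(c) If the kinks are simple at $\bar u$, then $\rho^-=\rho^+$, so the estimates in (a) and (b) are equalities.*

When only the radius changes, no exceptional set is needed.

**2.4 Corollary** (sensitivity to the radius). *Let $\bar u\in\mathbb R^m$.*

*(a) If $D(\bar u)=0$, then $\operatorname{lip}q(0)=q'(0+)=\underline\kappa(\bar u)$.*

*(b) If the model and $B$ are definable in one structure, then $\operatorname{lip}q(0)=q'(0+)\in[\underline\kappa(\bar u),\overline\kappa(\bar u)]$. The value is $\overline\kappa(\bar u)$ if, in addition, $f_0+\iota_X$ and all $f_{ik}(\bar u^k,\cdot)$ are convex on a ball around each point of $M(\bar u)$.*

The last assertion rests on Gol'shtein's classical argument for convex programs; see [6, Theorem 4.24]. We include it because it covers mixed-integer convex models.

## 3 Applications

### 3.1 Defense Planning

The three models in [18, Section 3] are definable and mixed-integer convex, and they have simple kinks. Corollary 2.4(b) thus gives $\operatorname{lip}q(0)=\overline\kappa(\bar u)$ in every instance considered there. We describe the resulting formulas but have not repeated the computations.

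In the search model, $r_k=1$, so $D(\bar u)=0$ and Theorem 2.1(b) applies at every $\bar u$.

In the investment model, the $k$th term is $N^{-1}h(100-\langle u^k,\xi\rangle)$. Here $\xi$ is the investment vector and $h$ is convex and piecewise affine, say with slopes $b_i$. For Euclidean balls,
$$T=N^{-1}\|\xi\|_2\sum_{k,i}y_i^k|b_i| .$$
Up to scaling, $y$ is a dual solution of the linear program obtained by fixing the integer variables. At the kink between slopes $4$ and $40$, the estimate in [18] counts $44$, whereas the exact formula counts a weighted average of $4$ and $40$. If the scenario data have a joint density, then (2.7) holds with probability one.

In the missile load model, the estimate in [18] counts the full shortfall penalty for each requirement that is met exactly. The exact formula weights this penalty by a multiplier in $[0,1]$ and uses the best optimal load plan. Integer requirements may lie in $E$, but Corollary 2.4(b) applies regardless.

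### 3.2 Coupled Uncertainty

Let $s\ge2$, $X=[-1,1]^s$, and $\bar u=0$. Let $B$ be the Euclidean unit ball and
$$f(u,x)=\sum_k\big(x_k/s+\max\{u^k-x_k,0\}\big).$$
The unique multiplier gives weight $1/s$ to each sloped piece. Thus $T$ is the largest expected square root of the number of sloped pieces selected. That number has mean one and can be made identically one, so $\operatorname{lip}q(0)=T=1$. By comparison, the formula $\sigma(\nabla V(\bar u))$ from smooth problems gives $s^{-1/2}$, and keeping the nominal decision costs $s^{1/2}$ per unit of radius.

Next, consider a budget set in the style of [3], given by $\|w^k\|_{(k)}\le1$ for all $k$ and $\sum_k\|w^k\|_{(k)}\le\Gamma$, with $\Gamma\in\{1,\dots,s\}$. Then $T$ is the value of a continuous knapsack problem:
$$T(\bar u,x,y)=\max\Big\{\sum_{k,i}\alpha_{ik}(x)\xi_{ik}\ \Big|\ 0\le\xi_{ik}\le y_i^k,\ \sum_{k,i}\xi_{ik}\le\Gamma\Big\}.$$
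This is a bound with given marginals of the kind in [12]. To verify it, note that $\sigma(a_j)$ is the sum of the $\Gamma$ largest numbers $\alpha_{j_kk}(x)$. Given $\pi$, let $\xi_{ik}$ be the probability that $j_k=i$ and $k$ is among the selected terms. Conversely, for feasible $\xi$, the vector $(\sum_i\xi_{ik})_k$ is the expected indicator of a random set of at most $\Gamma$ terms. Draw $j_k$ proportionally to $(\xi_{ik})_i$ if $k$ is in this set, and proportionally to $(y_i^k-\xi_{ik})_i$ otherwise. This gives a member of $\Pi(y)$ with value at least $\sum\alpha_{ik}(x)\xi_{ik}$.

### 3.3 Role of the Assumptions

In these examples, $m=s=1$, $B=[-1,1]$, $|\bar u|<1$, and $R>1$.

*Size of the improvement.* Let $f(u,x)=x_2|u-x_1|$ and $X=[-1,1]\times[1,R]$. Then $p(u,\delta)=|\delta|$ for $|u|<1$, and (2.7) gives the correct modulus $1$. The bound in [18] is $2\sqrt2R$, and even $\max_{z\in Z(\bar u)}\|z\|_2$ equals $R$.

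*Definability.* Keep $f$ and let $X=\{x\mid|x_1|\le1,\ \eta(x_1)\le x_2\le R\}$, where $\eta:[-1,1]\to[1,R]$ is increasing and left-continuous with a dense set of jumps. Theorem 2.3 gives $q'(0+)=\eta(\bar u)$ almost everywhere, but (2.7) fails at every $\bar u$.

Indeed, $(\bar u,0)$ minimizes $p$, so (2.7) would force $g=0$. Then $p(\cdot,\delta)$ would have Lipschitz constant $1/2$ near $\bar u$ for small $\delta>0$. A robust minimizer with $x_1\ne u$ makes $p(\cdot,\delta)$ fall at rate at least $1$ toward $x_1$. Hence $p(u,\delta)=\eta(u)\delta$ near $\bar u$, contradicting the continuity of $p$.

*Simple kinks.* Let $X=[-1,1]\times[0,1]$ and
$$f(u,x)=\eta(x_2)+\max\{u-x_1-x_2,\ x_1-u-x_2,\ 0\},$$
where $\eta$ is strictly increasing and $1$-Lipschitz with $\eta(0)=0$. Near $(\bar u,0)$ we have $p(u,\delta)=\eta(|\delta|)$, while $\rho^-(0)=0$ and $\rho^+(0)=1$. Let the slope of $\eta$ alternate between $1$ and nearly $0$ on rapidly shrinking intervals, so that $\eta(\delta)/\delta$ has lower limit $0$ and upper limit $1$. Both bounds in Theorem 2.3(b) are then sharp, and $q'(0+)$ exists for no $\bar u$. For $\eta(t)=t/2$, the model is semialgebraic and $Z(\bar u)=\{0\}\times[0,\frac12]$, so $\ell=0<\frac12=\operatorname{lip}p(\bar u,0)$.

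*Exceptional parameters.* Let $X=\{0,1\}$, $f(u,0)=|u|$, and $f(u,1)=\max\{Ru,0\}$. The kinks are simple. At $\bar u=0$, however, $\ell=\sqrt2$ and $\operatorname{lip}p(0,0)=\sqrt2R$, because $p(u,\delta)=R(u+\delta)$ for $\delta>0$ and $u$ slightly above $-\delta$. At such parameters, our results give only the bounds (2.4) for the joint modulus.

## 4 Proofs

Write $\omega=(u,\delta)$, $\bar\omega=(\bar u,0)$, $H=\mathbb R^m\times[0,\infty)$, and $\varphi=f_0+\iota_X$. Let
$$\Psi(\omega,x)=\max_{j\in J,\,w\in B}F_j(u+\delta w,x).$$
Then $p(\omega)=\min_x\{\varphi(x)+\Psi(\omega,x)\}$, and the set $S(\omega)$ of minimizers is nonempty. Since $\Psi$ is Lipschitz continuous on bounded sets, so is $p$. Also, $p$ is even in $\delta$ and nondecreasing in $|\delta|$.

Suppose that $\omega^\nu\to\omega$ and $S(\omega^\nu)\ni x^\nu\to x$. Then $\varphi(x^\nu)\to p(\omega)-\Psi(\omega,x)\le\varphi(x)$. By lower semicontinuity,
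$$x\in S(\omega)\quad\text{and}\quad\varphi(x^\nu)\to\varphi(x).\tag{4.1}$$
Consequently, limits of subgradients of $\varphi$ at $x^\nu$ belong to $\partial\varphi(x)$, and the set $\{(u,x,y)\mid x\in M(u),\,y\in Y(u,x)\}$ is closed.

The function $T$ is continuous, because the value of its linear program is piecewise affine in $y$ and $1$-Lipschitz in the costs for the maximum norm. Therefore $Z(u,x)$ and $Z(u)$ are compact. Moreover, if $u^\nu\to u$ and $M(u^\nu)\ni x^\nu\to x$, then cluster points of any $z^\nu\in Z(u^\nu,x^\nu)$ lie in $Z(u,x)$.

If $u^\nu\to\bar u$, $x^\nu\to x$, and $t^\nu\searrow0$, then, uniformly for bounded $v$,
$$F_j(u^\nu+t^\nu v,x^\nu)=F_j(u^\nu,x^\nu)+t^\nu\big(\langle a_j(\bar u,x),v\rangle+o(1)\big).\tag{4.2}$$

We use the following standard facts.

- For a locally Lipschitz continuous function $h$, the mapping $\partial h$ is nonempty-valued, locally bounded, and outer semicontinuous, and $\operatorname{lip}h$ is the largest norm of a subgradient [17, Theorem 9.13]. Also, $h(b)-h(a)=\langle z,b-a\rangle$ for some $z$ in the convex hull of $\partial h$ at a point between $a$ and $b$ [7, Theorem 2.3.7].
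- For a maximum of smooth functions over a compact index set, with jointly continuous values and gradients, the subgradients are the convex combinations of active gradients [17, Theorem 10.31].
- The inclusion $\partial(h_1+h_2)\subset\partial h_1+\partial h_2$ holds if $h_1$ is lower semicontinuous and $h_2$ is locally Lipschitz continuous [17, Exercise 10.10].
- If $z\in\partial p(\omega)$, then $(z,0)\in\partial(\varphi+\Psi)(\omega,x)$ for some $x\in S(\omega)$ [17, Theorem 10.13]. The required level-boundedness follows from compactness of $X$.

Together with Fermat's rule, these facts give $Y(u,x)\neq\emptyset$ for $x\in M(u)$. They also give, for each $(g,\gamma)\in\partial p(\omega)$, a point $x\in S(\omega)$ and a finitely supported distribution on the pairs $(j,w)$ attaining $\Psi(\omega,x)$ such that
$$g=\mathbb E\,a_j(u+\delta w,x),\quad\gamma=\mathbb E\langle a_j(u+\delta w,x),w\rangle,\quad-\mathbb E\,\nabla_2F_j(u+\delta w,x)\in\partial\varphi(x).\tag{4.3}$$

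At radius zero, $w$ is unrestricted in (4.3). The first lemma shows that a positive radius forces the distribution to be asymptotically optimal in (2.3).

**4.1 Lemma** (limits from positive radii). *If $\omega^\nu\to\bar\omega$, $\delta^\nu>0$, and $\partial p(\omega^\nu)\ni(g^\nu,\gamma^\nu)\to(g,\gamma)$, then $(g,\gamma)\in Z(\bar u)$.*

**Proof.** Take $x^\nu$ and $\mathbb E^\nu$ from (4.3). Let $\pi^\nu$ be the distribution of $j$ and $y^\nu$ its marginals. Along a subsequence, $x^\nu\to x\in M(\bar u)$, $\pi^\nu\to\pi$, and $y^\nu\to y$. By continuity, $\pi^\nu$ is eventually supported on $J(\bar u,x)$. Passing to the limit in (4.3), using (4.1), gives $y\in Y(\bar u,x)$ and $g=G(\bar u,x,y)$. With $a_j=a_j(\bar u,x)$,
$$\gamma=\lim_\nu\mathbb E^\nu\langle a_j,w\rangle\le\sum_j\pi_j\sigma(a_j)\le T(\bar u,x,y).$$

For the reverse inequality, let $\tilde\pi^\nu\in\Pi(y^\nu)$ attain $T(\bar u,x,y^\nu)$, and choose $w_j\in B$ with $\langle a_j,w_j\rangle=\sigma(a_j)$. Then
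$$\mathbb E^\nu F_j(u^\nu+\delta^\nu w,x^\nu)=\Psi(\omega^\nu,x^\nu)\ge\sum_j\tilde\pi_j^\nu F_j(u^\nu+\delta^\nu w_j,x^\nu).$$
The number $F_j(u^\nu,x^\nu)$ is a sum of functions of the individual $j_k$, so it has the same mean under $\pi^\nu$ and $\tilde\pi^\nu$. Subtract this mean, divide by $\delta^\nu$, and apply (4.2) to obtain
$$\mathbb E^\nu\langle a_j,w\rangle\ge T(\bar u,x,y^\nu)-o(1).$$
Continuity of $T$ yields $\gamma=T(\bar u,x,y)$. ∎

**4.2 Lemma** (difference quotients). *Let $\omega_0^\nu,\omega_1^\nu\in H$ tend to $\bar\omega$, with $\omega_1^\nu-\omega_0^\nu=t^\nu d^\nu$, $t^\nu\searrow0$, and $d^\nu\to d$. Suppose that $S(\omega_l^\nu)\ni x_l^\nu\to x_l$ for $l=0,1$. Then each cluster point $Q$ of the bounded sequence $(p(\omega_1^\nu)-p(\omega_0^\nu))/t^\nu$ satisfies*
$$\min_{z\in Z(\bar u,x_1)}\langle z,d\rangle\le Q\le\max_{z\in Z(\bar u,x_0)}\langle z,d\rangle .$$

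**Proof.** Let $\varepsilon>0$. By Lemma 4.1, all subgradients of $p$ at points of $\operatorname{int}H$ near $\bar\omega$ are within $\varepsilon$ of $Z(\bar u)$. The mean-value theorem gives
$$p(\omega')-p(\omega)\le\max_{z\in Z(\bar u)}\langle z,\omega'-\omega\rangle+\varepsilon\|\omega'-\omega\|_2\tag{4.4}$$
for $\omega,\omega'\in\operatorname{int}H$ near $\bar\omega$. By continuity, the same holds in $H$.

Let $N$ be a closed ball centered at $x_0$. Add $\operatorname{dist}^2(\cdot,N)$ to $f_0$, and call the resulting min-value function $\tilde p$. Then $\tilde p\ge p$, with equality at $\omega_0^\nu$ for large $\nu$. The modified nominal problem at $\bar u$ has minimizers $M(\bar u)\cap N$. Their multipliers are unchanged, since the added function is continuously differentiable with zero gradient on $N$. Applying (4.4) to $\tilde p$ gives
$$Q\le\max\big\{\langle z,d\rangle\ \big|\ z\in Z(\bar u,x),\ x\in M(\bar u)\cap N\big\}.$$
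Shrinking $N$ to $x_0$ proves the upper bound. Interchanging the two sequences proves the lower bound. ∎

**Proof of Theorem 2.1.** Apply (4.3) at $\bar\omega$, and let $y$ be the marginals of $j$. Then $y\in Y(\bar u,x)$, $g=G(\bar u,x,y)$, and $|\gamma|\le\mathbb E\,\sigma(a_j(\bar u,x))\le T(\bar u,x,y)$. This proves the inclusion in (a) and the bound by $\max_{z\in Z(\bar u)}\|z\|_2$.

Define
$$h(d)=\max_{z\in\partial p(\bar\omega)}\langle z,d\rangle,\qquad L(d)=\limsup_{u\to\bar u}\ \min_{z\in Z(u)}\langle z,d\rangle .$$
Both functions are continuous and positively homogeneous, and $h(v,\tau)=h(v,|\tau|)$. For any $u$, take a cluster point of subgradients of $p$ at $(u,1/\nu)$. By Lemma 4.1, applied at $u$, it lies in $Z(u)\cap\partial p(u,0)$. Outer semicontinuity and local boundedness of $\partial p$ now give
$$\operatorname{lip}p(\bar\omega)\ge\ell\quad\text{and}\quad h\ge L.$$

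We next show, with $D=D(\bar u)$, that
$$h(d)\le L(d)+2D\quad\text{for all unit vectors }d=(v,\tau)\in H.\tag{4.5}$$
By continuity, we may assume $\tau>0$. Choose $\omega^\nu\to\bar\omega$ and $z^\nu=(g^\nu,\gamma^\nu)\in\hat\partial p(\omega^\nu)$ with $\liminf\langle z^\nu,d\rangle\ge h(d)$. Since $p$ is even in $\delta$ and nondecreasing in $|\delta|$, we have $(g^\nu,|\gamma^\nu|)\in\hat\partial p(u^\nu,|\delta^\nu|)$. We may thus assume $\omega^\nu\in H$.

Move back from $\omega^\nu$ along $d$ until the radius is zero, arriving at $\tilde u^\nu=u^\nu-(\delta^\nu/\tau)v$. Let $\tilde z^\nu$ minimize $\langle\cdot,d\rangle$ over $Z(\tilde u^\nu)$, and let $\tilde x^\nu\in M(\tilde u^\nu)$ satisfy $\tilde z^\nu\in Z(\tilde u^\nu,\tilde x^\nu)$. Choose $x^\nu\in S(\omega^\nu)$, with $x^\nu=\tilde x^\nu$ if $\delta^\nu=0$. Along a subsequence, $x^\nu\to x$, $\tilde x^\nu\to\tilde x$, and $\tilde z^\nu\to\tilde z\in Z(\bar u,\tilde x)$, and the $\delta^\nu$ are all zero or all positive. Note that $\langle\tilde z,d\rangle\le L(d)$.

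Because $z^\nu$ is a regular subgradient, there are $t^\nu\searrow0$ with
$$p(\omega^\nu+t^\nu d)-p(\omega^\nu)\ge t^\nu\big(\langle z^\nu,d\rangle-1/\nu\big).$$
Lemma 4.2, along a further subsequence, gives $h(d)\le\max_{Z(\bar u,x)}\langle\cdot,d\rangle$. We also have
$$\min_{Z(\bar u,x)}\langle\cdot,d\rangle\le\max_{Z(\bar u,\tilde x)}\langle\cdot,d\rangle .$$
For positive $\delta^\nu$, this is Lemma 4.2 applied from $(\tilde u^\nu,0)$ to $\omega^\nu$. Otherwise it holds because $x=\tilde x$. Both sets have diameter at most $D$, so $h(d)\le\langle\tilde z,d\rangle+2D$, and (4.5) follows.

The modulus $\operatorname{lip}p(\bar\omega)$ is the maximum of $h$ over unit vectors in $H$, and $L\le\ell$ on such vectors. This completes (a). For $D=0$, it also proves $\operatorname{lip}p(\bar\omega)=\ell$ and (2.5).

For (2.6), let $D=0$ and consider any $\omega_1^\nu=\bar\omega+t^\nu d^\nu\in H$ with $t^\nu\searrow0$ and $d^\nu\to d$. Apply Lemma 4.2 with $\omega_0^\nu=\bar\omega$ and with $x_0^\nu$ equal to an arbitrary fixed point of $M(\bar u)$. Each $Z(\bar u,x)$ is a singleton, so every cluster point of the quotients equals $\min_{z\in Z(\bar u)}\langle z,d\rangle$. Compactness of the unit sphere and evenness in $\delta$ give (2.6).

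For (c), take $x^*\in M(\bar u)$ with $Z(\bar u,x^*)=\{(g,\kappa)\}$. Given $u^\nu\to\bar u$, continuity of $M$ provides $M(u^\nu)\ni x^\nu\to x^*$, and any $z^\nu\in Z(u^\nu,x^\nu)$ tends to $(g,\kappa)$. By (2.5), $h(v,\tau)\le\langle g,v\rangle+\kappa|\tau|$. Thus $\partial p(\bar\omega)\subset\{g\}\times[-\kappa,\kappa]$. By (2.6), every point of this segment is a regular subgradient. ∎

**Proof of Corollary 2.4.** Lemma 4.2, with $\omega_0^\nu=\bar\omega$ and $d=(0,1)$, shows that all cluster points of $(q(\delta)-q(0))/\delta$ as $\delta\searrow0$ lie in $[\underline\kappa(\bar u),\overline\kappa(\bar u)]$.

(a) The two endpoints agree, so $\operatorname{lip}q(0)\ge q'(0+)=\underline\kappa(\bar u)$. Let $t(x)$ be the last component of the single point of $Z(\bar u,x)$, and let $x^*$ minimize it over $M(\bar u)$. Since $q$ is even and nondecreasing in $|\delta|$, its modulus is a limit of difference quotients between points $0\le\delta_0^\nu<\delta_1^\nu\to0$.

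Choose $x^\nu\in S(\bar u,\delta_0^\nu)$, with $x^\nu=x^*$ if $\delta_0^\nu=0$, and assume $x^\nu\to x$. Lemma 4.2 gives $\operatorname{lip}q(0)\le t(x)$. If infinitely many $\delta_0^\nu$ vanish, then $x=x^*$. Otherwise, the same lemma applied from radius $0$ to radius $\delta_0^\nu$ gives $t(x)\le t(x^*)$.

(b) The function $q$ is definable. By the monotonicity theorem [8], $q'$ exists and is monotone on some interval $(0,\varepsilon)$. Being bounded, it has a limit at $0$, which equals both $q'(0+)$ and $\operatorname{lip}q(0)$.

Under the convexity assumption, take $\delta^\nu\searrow0$, $S(\bar u,\delta^\nu)\ni x^\nu\to x$, and any $y\in Y(\bar u,x)$. Let $\pi$ attain $T(\bar u,x,y)$, and choose $w_j$ as in the proof of Lemma 4.1. The point $x$ locally minimizes $\varphi+\sum_j\pi_jF_j(\bar u,\cdot)$, with value $q(0)$. By (4.2),
$$q(\delta^\nu)\ge\varphi(x^\nu)+\sum_j\pi_jF_j(\bar u+\delta^\nu w_j,x^\nu)\ge q(0)+\delta^\nu\big(T(\bar u,x,y)-o(1)\big).$$
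Maximizing over $y$ gives $q'(0+)\ge\overline\kappa(\bar u)$. ∎

**4.3 Lemma** (simple kinks). *If the kinks are simple at $\bar u$ and $x\in M(\bar u)$, then $G(\bar u,x,y)$ determines $T(\bar u,x,y)$ for $y\in\Delta(\bar u,x)$.*

**Proof.** By affine independence, the $k$th block of $G$ determines the distribution of the vector $\nabla_1f_{ik}(\bar u^k,x)$ when $i$ has distribution $y^k$. Every coupling of these $s$ vector distributions comes from a member of $\Pi(y)$: draw each index conditionally on its vector. Hence $T$ is the largest expectation of $\sigma$ over such couplings, and this depends only on $G$. ∎

**Proof of Theorem 2.2.** We use definable choice, $C^1$ cell decomposition, the dimension formula for fibers, and the inequality $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$; see [8]. We also use the projection formula [4, Corollary 9]. It partitions the domain of the definable lower semicontinuous function $\varphi$ into finitely many definable $C^1$ manifolds on which $\varphi$ is $C^1$. At each point, every subgradient projects onto the tangent space as the gradient of the restriction.

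(a) The first step follows the idea of [5]. Let $E_1$ be the definable set of $u$ at which $V$ is not differentiable, or at which $G(u,x,y)\ne\nabla V(u)$ for some $x\in M(u)$ and $y\in Y(u,x)$.

Suppose that $\dim E_1=m$. Then there is a nonempty open set $O$ on which $V$ is $C^1$ and a violating pair $(x(u),y(u))$ can be selected in a $C^1$ manner. After shrinking $O$, the point $x(u)$ stays in one of the manifolds above and the sets $I_k(u,x(u))$ are constant. Fix $u_0\in O$ and $y=y(u_0)$. For $u\in O$,
$$V(u)=\varphi(x(u))+\sum_{k,i}y_i^kf_{ik}(u^k,x(u)).$$
Differentiate at $u_0$. The derivatives of $x(\cdot)$ are tangent to the manifold, so the terms containing them cancel by the projection formula and the definition of $Y$. This leaves $\nabla V(u_0)=G(u_0,x(u_0),y)$, a contradiction. Thus $\dim E_1<m$.

The mapping $M$ is closed-valued and outer semicontinuous, so its set $E_2$ of discontinuity points is meager [17, Theorem 5.55]. Being definable, $E_2$ has dimension below $m$. Take $E=\operatorname{cl}(E_1\cup E_2)$, whose definition does not involve $B$. If $\bar u\notin E$ and the kinks are simple, then Lemma 4.3 gives $D(\bar u)=0$, and Theorem 2.1(c) applies.

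(b) Now $p$ is definable, and we use a standard dimension count. Let $\Sigma$ be the set of points in $\operatorname{int}H$ near which $p$ is not $C^1$. Since $\dim\Sigma\le m$, the set of $u$ with $(u,0)\in\operatorname{cl}\Sigma$ has dimension below $m$.

The graph $\mathcal G$ of $\nabla p$ over $\operatorname{int}H\setminus\Sigma$ has dimension $m+1$, so $\dim(\operatorname{cl}\mathcal G\setminus\mathcal G)\le m$. Hence the set of $u$ for which $\operatorname{cl}\mathcal G$ has an infinite fiber over $(u,0)$ also has dimension below $m$.

Let $\bar u$ lie outside the closures of these two sets. On small open half-balls in $\operatorname{int}H$ centered at $\bar\omega$, the gradient $\nabla p$ is continuous and bounded. Its cluster set at $\bar\omega$ is a decreasing intersection of compact connected sets, and so is connected. It is also finite, and therefore is a single point $(g,\kappa)$. Monotonicity in $\delta$ gives $\kappa\ge0$.

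It follows that $p(u,\delta)-\langle g,u\rangle-\kappa|\delta|$ has local Lipschitz modulus zero at $\bar\omega$. This gives (2.7), $g=\nabla V(\bar u)$, and $\kappa=\operatorname{lip}q(0)$. Corollary 2.4(b) supplies the bounds on $\kappa$. ∎

**Proof of Theorem 2.3.** Let $g\in\hat\partial V(\bar u)$ and $x\in M(\bar u)$, and write $a_j=a_j(\bar u,x)$. Since $f(\cdot,x)\ge V$ with equality at $\bar u$, the vector $g$ is a regular subgradient of $f(\cdot,x)$ at $\bar u$. It is therefore a convex combination of the $a_j$ with $j\in J(\bar u,x)$, and $\rho^\pm(x,g)$ are well defined.

*Upper estimates.* The number $\rho^+(x,g)$ is the maximum of $\sum_j\pi_j\sigma(a_j)$ over probability vectors on $J(\bar u,x)$ with $\sum_j\pi_ja_j=g$. Linear programming duality gives $b\in\mathbb R^m$ and $c\in\mathbb R$ with
$$\sigma(a_j)\le c+\langle a_j,b\rangle\ \text{ for }j\in J(\bar u,x),\qquad c+\langle g,b\rangle=\rho^+(x,g).$$
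Let $\varepsilon>0$. For $(u,\delta)\in H$ near $\bar\omega$ and $x'$ near $x$, only indices in $J(\bar u,x)$ can attain $\Psi(u,\delta,x')$. For these indices and all $w\in B$,
$$F_j(u+\delta w,x')-F_j(u+\delta b,x')\le\delta\big(\langle a_j,w-b\rangle+\varepsilon\big)\le(c+\varepsilon)\delta .$$
Thus a shifted nominal objective locally bounds the robust objective:
$$f_0(x')+\Psi(u,\delta,x')\le f(u+\delta b,x')+(c+\varepsilon)\delta.\tag{4.6}$$

If $(g,\gamma)\in\hat\partial p(\bar\omega)$, then $g\in\hat\partial V(\bar u)$ and $(g,|\gamma|)\in\hat\partial p(\bar\omega)$. Taking $x'=x$ and $u=\bar u-\delta b$ in (4.6) gives $p(\bar u-\delta b,\delta)\le V(\bar u)+(c+\varepsilon)\delta$. Hence $|\gamma|\le\rho^+(x,g)+\varepsilon$. Since $x$ and $\varepsilon$ are arbitrary, the second inclusion in (a) follows.

For each closed ball $N$ that has rational center and radius and meets $X$, define $V_N(u)=\min_{x'\in X\cap N}f(u,x')$. These countably many functions are locally Lipschitz continuous and include $V$. By Rademacher's theorem, all of them are differentiable outside one null set.

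Let $\bar u$ lie outside that set, and let $g=\nabla V(\bar u)$. Given $x\in M(\bar u)$ and $\varepsilon>0$, choose such a ball $N\ni x$ on which (4.6) holds. Since $V_N\ge V$ with equality at $\bar u$, we have $\nabla V_N(\bar u)=g$. Minimizing (4.6) over $X\cap N$ gives
$$p(u,\delta)\le V_N(u+\delta b)+(c+\varepsilon)\delta=V(\bar u)+\langle g,u-\bar u\rangle+\big(\rho^+(x,g)+\varepsilon\big)\delta+o(\|\omega-\bar\omega\|_2).$$
Since $x$ and $\varepsilon$ are arbitrary, this proves the upper estimate in (b).

*Lower estimates.* Let $\bar u$ be arbitrary and $g\in\hat\partial V(\bar u)$. Consider $\omega^\nu=\bar\omega+t^\nu d^\nu\in H$ with $t^\nu\searrow0$ and $d^\nu\to(v,\tau)$. Along a subsequence, $(p(\omega^\nu)-V(\bar u))/t^\nu\to Q$ and $S(\omega^\nu)\ni x^\nu\to x\in M(\bar u)$. Both the first inclusion in (a) and the lower estimate in (b) follow once we show
$$Q\ge\langle g,v\rangle+\tau\rho^-(x,g).\tag{4.7}$$

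Again write $a_j=a_j(\bar u,x)$. Define the nonnegative numbers
$$e^\nu=\frac{f(\bar u,x^\nu)-V(\bar u)}{t^\nu},\qquad\zeta_{ik}^\nu=\frac{\max_lf_{lk}(\bar u^k,x^\nu)-f_{ik}(\bar u^k,x^\nu)}{t^\nu}.$$
The sequence $e^\nu$ is bounded, by the Lipschitz continuity of $p$ and $\Psi$. Along a subsequence, $e^\nu\to e$ and $\zeta_{ik}^\nu\to\zeta_{ik}\in[0,\infty]$. The product set $J'=\prod_k\{i\mid\zeta_{ik}<\infty\}$ is nonempty and contained in $J(\bar u,x)$. For $j\in J'$, put $e_j=e-\sum_k\zeta_{j_kk}$. By (4.2),
$$Q=\max_{j\in J'}\big\{e_j+\langle a_j,v\rangle+\tau\sigma(a_j)\big\}.\tag{4.8}$$

For every $v'\in\mathbb R^m$, we have $f(\bar u+t^\nu v',x^\nu)\ge V(\bar u+t^\nu v')$. Using (4.2) and $g\in\hat\partial V(\bar u)$, we obtain
$$\max_{j\in J'}\big\{e_j+\langle a_j-g,v'\rangle\big\}\ge0\quad\text{for all }v'.$$
By linear programming duality, there is a probability vector $\pi$ on $J'$ with
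$$\sum_j\pi_ja_j=g,\qquad\sum_j\pi_je_j\ge0.$$
Its marginals $y$ belong to $\Delta(\bar u,x)$ and satisfy $G(\bar u,x,y)=g$. Every member of $\Pi(y)$ is supported on the product set $J'$, and the two sums above depend only on $y$. We may therefore replace $\pi$ by a maximizer in (2.3). Averaging the terms in (4.8) with these weights gives $Q\ge\langle g,v\rangle+\tau T(\bar u,x,y)$, which implies (4.7).

Finally, part (c) follows from Lemma 4.3. ∎
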